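# Natural Policy Gradient for LQR with Adaptive Step Size Forgets the Initial Cost in Finitely Many Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence guarantees for policy gradient methods on the linear quadratic regulator (LQR) deteriorate with the cost of the initial gain, which is unbounded near the stability boundary. We ask whether this dependence persists when the step size is recomputed from the current cost. For the natural policy gradient (NPG) method with the adaptive step size of Song and Iannelli, it does not. Each iteration removes the largest eigenvalue of the value matrix, up to a factor independent of the cost. As a consequence, the cost becomes bounded, uniformly over bounded sets of stabilizing initial gains, after a number of iterations exactly equal to the rank of the controllability matrix. For a fixed accuracy, we then show that the iteration count is of the order of the squared distance to the optimal gain, with matching upper and lower bounds at every stabilizing initial gain. No stability-preserving step size rule based on the cost improves this order. By contrast, on a two-state plant, policy gradient descent with any such rule can require a number of iterations proportional to the initial cost. The upper bounds for NPG extend to estimated gradients.

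## I. INTRODUCTION

Policy optimization improves a controller by updating its parameters along a descent direction of the closed-loop cost, and the LQR problem is the standard setting in which such methods are analyzed [1]. Fazel et al. [2] proved that policy gradient descent (PGD) and natural policy gradient (NPG) converge linearly from every stabilizing gain $K_0$. Their step sizes are fixed from the initial cost $C(K_0)$, and their NPG bound is $\mathcal O\big(C(K_0)\log(C(K_0)/\epsilon)\big)$ iterations for accuracy $\epsilon$. A gain of moderate size with a small stability margin can have arbitrarily large cost, so this bound is not uniform even on bounded sets of gains.

Adaptive step sizes are a natural remedy. Bu et al. [3] select the step size from the current value matrix and show that the NPG value matrices decrease monotonically. Song and Iannelli [4] use a rule that needs only the current cost, a quantity that rollouts measure. They prove that it is no slower than the fixed rule and observe in simulations that it is faster. Their stated iteration bound has the same order as that of [2], and multiplying their one-step contraction factors still leaves a term linear in $C(K_0)$. The stochastic analysis in [5] likewise works on a sublevel set determined by $K_0$.

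Other works examine the behavior far from the optimum from different angles. In continuous time, Sontag [6] describes the slow initial phase of the gradient flow from large gains, and Liu [7] studies its approach to the stability boundary under weak excitation. Discount annealing [8] avoids a poor initialization by changing the objective. For policy iteration [9] on a controllable plant, a bound independent of $K_0$ follows by comparison with value iteration and a deadbeat input. That comparison uses exact minimization over the input, which a gradient step does not perform.

In this work, we determine how long adaptive NPG is affected by a small initial stability margin. The answer is exactly $n_c$ iterations in the worst case, where $n_c$ is the rank of the controllability matrix (Theorems 1 and 2). We deduce that, for fixed problem data and accuracy, the iteration count $N_\epsilon$ satisfies

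$$1+N_\epsilon(K_0)=\Theta\big(1+\|K_0-K^*\|_F^2\big)$$

uniformly over all stabilizing gains (Theorem 3). This order is optimal among step size rules based on the cost (Theorem 4), and PGD cannot attain it with any such rule (Theorem 5). The upper bounds also hold with estimated natural gradients (Theorem 6). We are not aware of an earlier iteration bound for this method that stays finite as $K_0$ approaches the stability boundary.

### Notations

The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The smallest eigenvalue of a symmetric matrix is $\lambda_{\min}(\cdot)$, the semidefinite order is $\succeq$, and $y^{\mathsf H}$ is the conjugate transpose of $y$. Logarithms are natural, and $\log_+a:=\max\{\log a,0\}$.

## II. Preliminaries

Consider the system

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad w_t\sim\mathcal N(0,\Sigma_w)\ \text{i.i.d.},$$

with $x_t\in\mathbb R^n$, $u_t=Kx_t\in\mathbb R^{n_u}$ and stage cost $x_t^\top Qx_t+u_t^\top Ru_t$. We assume that $Q,R,\Sigma_w\succ0$, that $B\neq0$, and that $(A,B)$ is stabilizable. Let $n_c:=\operatorname{rank}[B,AB,\dots,A^{n-1}B]$.

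### A. Properties of $C$

Write $A_K:=A+BK$ and $Q_K:=Q+K^\top RK$, and let $\mathcal S$ be the set of gains for which $A_K$ is Schur stable. For $K\in\mathcal S$, define $P_K$ and $\Sigma_K$ by

$$P_K=Q_K+A_K^\top P_KA_K,\qquad \Sigma_K=\Sigma_w+A_K\Sigma_KA_K^\top .$$

The average cost and its gradient are [2], [4]

$$C(K)=\operatorname{Tr}(P_K\Sigma_w)=\operatorname{Tr}(Q_K\Sigma_K),\qquad \nabla C(K)=2E_K\Sigma_K,$$

where $E_K:=RK+B^\top P_KA_K$. The unique minimizer $K^*$ satisfies $E_{K^*}=0$, and we set $C^*:=C(K^*)$. With $H_K:=R+B^\top P_KB$, direct expansion gives, for every $D$,

$$P_K-A_{K+D}^\top P_KA_{K+D}=Q_{K+D}-D^\top E_K-E_K^\top D-D^\top H_KD. \tag{1}$$

This is the matrix form of the almost-smoothness identity of [2].

### B. Modal costs and distance to the optimum

Let $p_1(K)\ge\dots\ge p_n(K)$ be the eigenvalues of $\Sigma_w^{1/2}P_K\Sigma_w^{1/2}$, and let $p_j(K):=0$ for $j>n$. We call them the *modal costs*, since they sum to $C(K)$. With $\beta:=\|B\|^2/\lambda_{\min}(\Sigma_w)$, define

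$$d(K):=\beta\operatorname{Tr}\big((K-K^*)\Sigma_{K^*}(K-K^*)^\top\big).$$

This is a squared Euclidean distance with a fixed weight. Unlike $C$, it stays finite at the stability boundary. We also use the problem constants

$$\kappa:=\|\Sigma_w^{-1/2}\Sigma_{K^*}\Sigma_w^{-1/2}\|\ge1,\qquad r:=\frac{\lambda_{\min}(R)}{\beta},\qquad \bar r:=\frac{\|R\|}{\beta},\qquad L:=C^*+\bar r .$$

Our main tool is the following property of Lyapunov equations. If a Lyapunov certificate has slack comparable to its own norm, then each eigenvalue of the exact solution is controlled by the *next* eigenvalue of the certificate.

**Lemma 1 (Eigenvalue Shift).** *Let $P\succ0$ have eigenvalues $\pi_1\ge\dots\ge\pi_n$, and set $\pi_{n+1}:=0$. Suppose that $F\in\mathbb R^{n\times n}$, $M\succ0$, $Y\succeq0$ and $\tau\in(0,1]$ satisfy*

$$P-F^\top PF\succeq M+Y,\qquad \operatorname{Tr}Y\ge\tau\pi_1 .$$

*Let $X$ solve $X=M+F^\top XF$. Then, for $j=1,\dots,n$, the $j$-th largest eigenvalue of $X$ is at most*

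$$\frac{16n^2}{\tau^2}\Big[(1+\|F\|^2)\,\pi_{j+1}+\|M\|\Big].$$

The proof is in Appendix A.

## III. Convergence of Model-based Policy Gradient

We study the NPG iteration

$$K_{i+1}=K_i-\eta_i\nabla C(K_i)\Sigma_{K_i}^{-1},\qquad K_0\in\mathcal S, \tag{2}$$

where, for a fixed $\theta\in(0,1]$,

$$\frac{\theta}{2\|R\|+2\beta C(K_i)}\le\eta_i\le\frac{1}{2\|R\|+2\beta C(K_i)} . \tag{3}$$

The case $\theta=1$ is the adaptive rule of [4, Theorem 2]. Smaller $\theta$ allows the cost and the system norms to be overestimated. Throughout,

$$\bar d:=d(K_0)+4n\kappa,\qquad \Gamma:=(5\bar d)^5/\theta^2 .$$

### A. Finite-step forgetting of the initial cost

**Theorem 1 (One Modal Cost per Iteration).** *Under (2) and (3), all iterates are stabilizing and their costs are non-increasing. For $0\le i<n$ and $1\le j\le n$,*

$$p_j(K_{i+1})\le\Gamma\max\{p_{j+1}(K_i),L\}. \tag{4}$$

*Consequently, for $0\le k\le n$,*

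$$C(K_k)\le n\,\Gamma^k\max\{p_{k+1}(K_0),L\}. \tag{5}$$

*In particular, $C(K_n)\le n\Gamma^nL$, regardless of $C(K_0)$.*

The proof is in Appendix C. A geometric decrease of the cost would need a number of iterations of order $\log C(K_0)$ to reach a fixed level. By (5), the $k$ largest modal costs of $K_0$ drop out of the bound after $k$ iterations, however large they are. The next result identifies the exact number of iterations for every plant.

**Theorem 2 (Exact Number of Iterations).** *Consider (2) with any step sizes satisfying (3).*

1. *For every bounded set $\mathcal B\subset\mathcal S$, we have $\sup_{K_0\in\mathcal B}C(K_{n_c})<\infty$.*
2. *There is a bounded set $\mathcal B\subset\mathcal S$ with $\sup_{K_0\in\mathcal B}C(K_{n_c-1})=\infty$.*

The proof is in Appendix D. For the second part, we place $n_c$ closed-loop poles at widely separated distances from $1$. The closest pole sets the step size, which is then too small to move the others appreciably.

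### B. Iteration complexity of NPG

Let $N_\epsilon(K_0)$ be the first index $i$ with $C(K_i)-C^*\le\epsilon$.

**Theorem 3 (Two-sided Iteration Bound).** *Under (2) and (3), for every $K_0\in\mathcal S$ and $\epsilon>0$,*

$$\frac{d(K_0)}{4\kappa}-\frac{\epsilon}{4r}\le N_\epsilon(K_0)\le\bar N,$$

*where*

$$\bar N:=\frac1\theta\left[4d(K_0)+126\,n\kappa\log\frac{6\bar d}{\theta}+\frac{4\kappa L}{r}\log_+\frac L\epsilon\right]. \tag{6}$$

The proof is in Appendix E. It uses $d$ as a potential, in analogy with the analysis of NPG for Markov decision processes, where a divergence from the optimal policy is averaged over that policy's state distribution [10]. Here the potential argument alone leaves a term of order $\log C(K_0)$, which Theorem 1 removes.

**Remark 1 (Comparison with Earlier Bounds).** For $\theta=1$, the bound in [4, Theorem 2] is

$$\frac{\|\Sigma_{K^*}\|}{\lambda_{\min}(\Sigma_w)}\cdot\frac{C(K_0)+\bar r}{r}\,\log\frac{C(K_0)-C^*}{\epsilon}.$$

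Its first factor is at least $\kappa$. Up to a numerical constant, the last term of (6) therefore replaces the initial cost by the optimal cost, and the other two terms depend on neither $C(K_0)$ nor $\epsilon$. The lower bound shows that the term $d(K_0)$ is necessary at every initial gain.

**Corollary 1 (Single-input Systems).** *If $n_u=1$ and $(A,B)$ is controllable, then $C(K_n)$ and $N_\epsilon(K_0)$ are bounded uniformly over all $K_0\in\mathcal S$.*

Indeed, in this case the map from $K$ to the non-leading coefficients of the characteristic polynomial of $A_K$ is an affine bijection, so $\mathcal S$ is bounded.

One may ask whether a different function of the cost would do better. Call $h:[C^*,\infty)\to[0,\infty)$ *safe* for a method if its update with step size $h(C(K))$ maps $\mathcal S$ into $\mathcal S$. The function $h$ may depend on the plant, and need not be continuous or guarantee descent.

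**Theorem 4 (Optimality of the Adaptive Rule).** *There are $c_1,c_2>0$, depending only on $(A,B,Q,R,\Sigma_w)$, such that NPG with any safe rule $\eta_i=h(C(K_i))$ satisfies*

$$N_\epsilon(K_0)\ge c_1d(K_0)-c_2(1+\epsilon)\qquad\text{for all }K_0\in\mathcal S,\ \epsilon>0 .$$

The proof is in Appendix F.

### C. Lack of forgetting in PGD

An adaptive rule is also given in [4, Theorem 1] for the PGD iteration $K_{i+1}=K_i-h(C(K_i))\nabla C(K_i)$. For this method, no choice of $h$ removes the dependence on the initial cost.

**Theorem 5 (Lower Bound for Adaptive PGD).** *Let*

$$A=\begin{bmatrix}0&1/2\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad Q=\Sigma_w=I,\qquad R=1 .$$

*There are $c>0$ and gains $K_0\in\mathcal S$ of arbitrarily large cost from which PGD with any safe rule satisfies $N_\epsilon(K_0)\ge c\,C(K_0)$ for all $\epsilon\in(0,1]$.*

The proof is in Appendix G. This plant is covered by Corollary 1, so NPG needs a bounded number of iterations from the same gains.

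## IV. Convergence of Model-free Natural Policy Gradient

Consider now

$$\hat K_{i+1}=\hat K_i-\eta_i\hat G_i,\qquad \hat K_0=K_0\in\mathcal S,$$

where $\hat G_i$ estimates the natural gradient $2E_{\hat K_i}$. One example is $\hat G_i=\hat\nabla C(\hat K_i)\hat\Sigma_{\hat K_i}^{-1}$, formed from the zeroth-order estimates of [4, Algorithm 1]. Define

$$\nu_\epsilon:=\left(\frac{2\lambda_{\min}(Q)\lambda_{\min}(R)\,\epsilon}{\kappa\,(C^*+\epsilon)}\right)^{1/2}.$$

**Theorem 6 (Model-free NPG).** *Suppose that, whenever $\hat K_i\in\mathcal S$, the following holds with probability at least $1-\delta$ conditionally on the past: $\eta_i$ satisfies (3) at $\hat K_i$, and $\|\hat G_i-2E_{\hat K_i}\|\le\nu_\epsilon$. Then, with probability at least $1-\delta\bar N$, a gain with $C(\hat K_i)-C^*\le\epsilon$ is reached within $\bar N$ iterations. Up to the first such index, all iterates are stabilizing and the bounds of Theorem 1 hold.*

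The proof is in Appendix H.

**Remark 2 (Estimation Accuracy).** Let $\mu:=\lambda_{\min}(\Sigma_w)$. The identity

$$\hat\nabla C\,\hat\Sigma^{-1}-2E=\big[(\hat\nabla C-\nabla C)+2E(\Sigma-\hat\Sigma)\big]\hat\Sigma^{-1}$$

shows that a gradient error of at most $\mu\nu_\epsilon/4$ and a covariance error of at most $\min\{\mu/2,\ \mu\nu_\epsilon/(8\|E\|)\}$ suffice. The quadratic effect of estimation errors on NPG was used in [5], and robustness to small disturbances from arbitrary initial gains was established for the continuous-time LQR cost in [11]. The new feature of Theorem 6 is the iteration count. The number of rollouts needed for one estimate may still depend on the current cost. However, only the first $n$ estimates are taken at gains whose cost is not bounded by $n\Gamma^nL$.

## V. Analytical Examples

### A. Fixed versus adaptive step size

Let $A=B=Q=R=\Sigma_w=1$, so that $C^*=(1+\sqrt5)/2$, and freeze the step size at $\eta=1/(2+2C(K_0))$. As $K_0\uparrow0$, we have $C(K_0)\to\infty$ and $K_1=-C(K_0)/(1+C(K_0))\to-1$, so $C(K_1)\to2$. The later iterates remain in the compact set $\{C\le3\}$ and move by $\mathcal O(1/C(K_0))$ per step. Hence $N_{1/4}(K_0)=\Omega(C(K_0))$. With the adaptive rule, $N_{1/4}$ is bounded by Corollary 1.

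### B. The exponent in Theorem 1

Let $A=0$ and $B=Q=R=\Sigma_w=I$, with $n\ge2$, so that $K^*=0$. Let $K_0$ have entries $m>n$ on the superdiagonal and zeros elsewhere. Then $d(K_0)=(n-1)m^2$.

For gains with this pattern, $P_K$ is diagonal and $E_K=(I+P_K)K$, so NPG preserves the pattern. Each step has Frobenius norm at most $1$, by (12) below. Therefore

$$C(K_n)\ge\|K_n^{\,n-1}\|_F^2\ge(m-n)^{2(n-1)} .$$

The bound on $C(K_n)$ in Theorem 1 has degree $5n$ in $d(K_0)$, and no bound of degree below $n-1$ is possible.

## VI. Conclusions

With a step size inversely proportional to the current cost, NPG loses all dependence on the initial stability margin after $n_c$ iterations. Its remaining transient is governed by the squared distance to the optimal gain. This behavior survives estimation errors, but fails for the fixed step size and for cost-adaptive PGD. We have not determined the sharp dependence of Theorem 3 on $\kappa$, or the number of samples needed in the first $n$ model-free iterations.

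## APPENDIX: Proofs

We use the Courant–Fischer theorem, Schur triangularization with a prescribed order of eigenvalues, and Schur's inequality $\sum_k|\lambda_k(G)|^2\le\|G\|_F^2$ [12].

### A. Proof of Lemma 1

The hypothesis implies that $F$ is Schur stable, $X\preceq P$ and $Y\preceq P$. Fix $j$. If $\pi_{j+1}\ge\tau\pi_1/(2n)$, then $\|X\|\le\pi_1\le2n\pi_{j+1}/\tau$ and we are done. Assume the contrary.

**A contracting eigenvalue.** Use an orthonormal eigenbasis of $P$, and partition the matrices after the first $j$ coordinates. Thus $P=\operatorname{diag}(P_1,P_2)$ with $P_1=\operatorname{diag}(\pi_1,\dots,\pi_j)$, the second block being empty if $j=n$. Since $\operatorname{Tr}Y_{22}\le n\pi_{j+1}\le\tau\pi_1/2$, we have $\operatorname{Tr}Y_{11}\ge\tau\pi_1/2$.

The upper left block of the hypothesis gives $P_1-F_{11}^\top P_1F_{11}\succeq Y_{11}$. Hence

$$\|P_1^{1/2}F_{11}P_1^{-1/2}\|_F^2\le j-\operatorname{Tr}(P_1^{-1}Y_{11})\le j-\tau/2 .$$

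By Schur's inequality, $F_{11}$ has an eigenvalue $\lambda$ whose modulus $a$ satisfies $a^2\le1-\tau/(2n)$. In particular, $1-a\ge\tau/(4n)$.

**One more direction on which $X$ is small.** Let $W:=\{0\}\times\mathbb C^{n-j}$ and $|v|_X^2:=v^{\mathsf H}Xv$. For $w\in W$, the bound $X\preceq P$ gives $|w|_X^2\le\pi_{j+1}\|w\|^2$.

Pad a unit eigenvector of $F_{11}$ for $\lambda$ with zeros to obtain $y\perp W$. Then $Fy=\lambda y+z$ with $z\in W$ and $\|z\|\le\|F\|$. The equation for $X$ and the convexity of $|\cdot|_X^2$ give

$$|y|_X^2=y^{\mathsf H}My+|\lambda y+z|_X^2\le\|M\|+a|y|_X^2+\frac{|z|_X^2}{1-a}.$$

Therefore

$$|y|_X^2\le\frac{4n}{\tau}\|M\|+\frac{16n^2}{\tau^2}\|F\|^2\pi_{j+1}.$$

**Conclusion.** By the triangle and Cauchy–Schwarz inequalities, every unit vector $v\in\mathbb Cy\oplus W$ satisfies $|v|_X^2\le|y|_X^2+\pi_{j+1}$. This subspace has dimension $n-j+1$, so the Courant–Fischer theorem proves the claim. ∎

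### B. Normalization and one-step estimates

In Appendices B–F we use the coordinates $\Sigma_w^{-1/2}x$ and $\sqrt\beta\,u$. They transform $K$ into $\sqrt\beta K\Sigma_w^{1/2}$ and $E_K$ into $\beta^{-1/2}E_K\Sigma_w^{1/2}$. The scalars $C,p_j,d,\kappa,r,\bar r,L$ keep the values defined in Section II. In the new coordinates,

$$\Sigma_w=I,\quad \|B\|\le1,\quad rI\preceq R\preceq\bar rI,\quad I\preceq\Sigma_{K^*}\preceq\kappa I,\quad C(K)=\operatorname{Tr}P_K .$$

The NPG step becomes $K'=K-\alpha E_K$ with $\alpha=2\beta\eta$, and (3) reads

$$\theta\le\alpha\,(C(K)+\bar r)\le1. \tag{7}$$

Define $\langle U,V\rangle_*:=\operatorname{Tr}(U\Sigma_{K^*}V^\top)$, with norm $\|\cdot\|_*$. We drop the argument $K$, mark quantities at $K'$ with a prime, and put $\Delta:=K-K^*$ and $g:=C-C^*$. Thus $d=\|\Delta\|_*^2$.

Taking $D=-\Delta$ in (1), multiplying by $\Sigma_{K^*}$ and taking the trace yields

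$$g=2\langle\Delta,E\rangle_*-\langle\Delta,H\Delta\rangle_* . \tag{8}$$

Exchanging the roles of $K$ and $K^*$ yields $g=\operatorname{Tr}(\Sigma_K\Delta^\top H_{K^*}\Delta)$. Since $H,H_{K^*}\succeq rI$ and $\Sigma_K\succeq I$, these two identities imply

$$g^2\le4\kappa d\,\|E\|_F^2,\qquad rg\le\kappa\|E\|_F^2,\qquad rd\le\kappa g. \tag{9}$$

To treat exact and estimated gradients together, call a step $K'=K-\alpha(E+e)$ from $K\in\mathcal S$ *admissible* if (7) holds and

$$\|eQ^{-1/2}\|^2\le\frac{rg}{2\kappa C}. \tag{10}$$

**Lemma 2 (One Admissible Step).** *For an admissible step, $K'\in\mathcal S$ and $s:=\alpha\|eQ^{-1/2}\|^2\le1/2$. Moreover,*

$$P-A_{K'}^\top PA_{K'}\succeq(1-s)Q_{K'}+\alpha E^\top E, \tag{11}$$

$$\alpha E^\top E\preceq P,\qquad \alpha^2\|E\|_F^2\le1, \tag{12}$$

$$C-C'\ge\frac\alpha2\|E\|_F^2\ge\frac{\alpha r}{2\kappa}\,g, \tag{13}$$

$$d'\le d-\frac{\alpha g}2+\min\left\{3\kappa,\ 6\kappa\log\frac{C+\bar r}{C'+\bar r}\right\}. \tag{14}$$

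*Proof.* By (7) and (10), $s\le\alpha r/2\le1/2$ and $\alpha H\preceq I$. With $\hat E:=E+e$, identity (1) therefore gives

$$P-A_{K'}^\top PA_{K'}\succeq Q_{K'}+\alpha\big(\hat E^\top E+E^\top\hat E-\hat E^\top\hat E\big)=Q_{K'}+\alpha\big(E^\top E-e^\top e\big).$$

Since $\alpha e^\top e\preceq sQ\preceq sQ_{K'}$, we obtain (11). This implies $K'\in\mathcal S$ and (12).

Summing (11) along the powers of $A_{K'}$ gives $P\succeq(1-s)P'+\alpha E^\top E$. By (9) and (10), $sC\le\alpha\|E\|_F^2/2$. Taking traces, we find $(1-s)(C-C')\ge\alpha\|E\|_F^2/2$. Together with (9), this proves (13).

Next, $\operatorname{Tr}(Q\Sigma_{K^*})\le C^*\le C$, so (9) and (10) give

$$\|e\|_*^2\le\frac{rg}{2\kappa}\le\frac12\|E\|_F^2 .$$

In particular, $\|\hat E\|_*^2\le2\|E\|_*^2+2\|e\|_*^2\le3\kappa\|E\|_F^2$. Using (8),

$$\begin{aligned}
d'&=d-\alpha g-\alpha\langle\Delta,H\Delta\rangle_*-2\alpha\langle\Delta,e\rangle_*+\alpha^2\|\hat E\|_*^2\\
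&\le d-\alpha g+\frac\alpha r\|e\|_*^2+3\kappa\alpha^2\|E\|_F^2\\
&\le d-\frac{\alpha g}2+3\kappa\alpha^2\|E\|_F^2 .
\end{aligned}$$

Finally, $\alpha^2\|E\|_F^2$ is at most $1$ by (12). By (7) and (13), it is also at most $2\frac{C-C'}{C+\bar r}\le2\log\frac{C+\bar r}{C'+\bar r}$. This proves (14). ∎

### C. Proof of Theorem 1

We prove the theorem for every sequence of admissible steps. Stability and monotonicity follow from Lemma 2.

Fix $i<n$, and let $K=K_i$ and $K'=K_{i+1}$. By (14), both $d+\kappa$ and $d'+\kappa$ are at most $\bar d$. If $C<2L$, then $p_j(K')\le C'<2L$ and (4) holds.

Suppose now that $C\ge2L$. Then $g\ge(C+\bar r)/2$, and (7) and (9) give

$$\alpha\|E\|_F^2\ge\frac{\theta}{C+\bar r}\cdot\frac{g^2}{4\kappa\bar d}\ge\tau\,p_1(K),\qquad \tau:=\frac{\theta}{16\kappa\bar d}.$$

By (11), Lemma 1 applies with $F=A_{K'}$, $M=(1-s)Q_{K'}$, $Y=\alpha E^\top E$ and $X=(1-s)P'$.

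It remains to bound $F$ and $M$. From $\Sigma_{K^*}\succeq I+A_{K^*}A_{K^*}^\top$ we get $\|A_{K^*}\|^2\le\kappa-1$. Also $\|K'-K^*\|^2\le d'$ and $\|Q_{K^*}\|\le C^*$. Hence

$$1+\|F\|^2\le2(\kappa+d')\le2\bar d,\qquad \|Q_{K'}\|\le\big(\sqrt{C^*}+\sqrt{\bar rd'}\big)^2\le L(1+d')\le L\bar d .$$

Using $s\le1/2$ and $4n\kappa\le\bar d$, we conclude that

$$p_j(K')\le\frac{16n^2\bar d}{\tau^2}\big(4p_{j+1}(K)+L\big)\le\frac{1280\,\bar d^{\,5}}{\theta^2}\max\{p_{j+1}(K),L\}.$$

This proves (4). Iterating (4) and using $C\le np_1$ gives (5). ∎

### D. Proof of Theorem 2

**Part 1.** By (5), it suffices to bound $p_{n_c+1}$ on $\mathcal B$. This is trivial if $n_c=n$.

Otherwise, the $n-n_c$ uncontrollable eigenvalues of $(A,B)$ are eigenvalues of every $A_K$ and lie in the open unit disk. Schur triangularization gives an $A_K$-invariant subspace $V\subset\mathbb C^n$ of dimension $n-n_c$ on which $A_K$ has exactly these eigenvalues. Let $G$ represent this restriction in an orthonormal basis.

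For $K\in\mathcal B$, the matrices $G$ have bounded norm and a fixed spectrum, so they lie in a compact set of Schur stable matrices. Hence $\|Q_K\|\sum_{t\ge0}\|G^t\|^2$ is bounded on $\mathcal B$. This quantity bounds $v^{\mathsf H}P_Kv$ for unit $v\in V$, and therefore bounds $p_{n_c+1}(K)$ by Courant–Fischer.

**Part 2.** Heymann's lemma [13] states that, for a controllable pair $(A_c,B_c)$, there are $F$ and $v$ such that $(A_c+B_cF,B_cv)$ is controllable. Apply it to the controllable subsystem, followed by single-input pole placement. This gives a continuous map $\mathcal K$ on $\mathbb R^{n_c}$ such that the spectrum of $A_{\mathcal K(z)}$ consists of $z_1,\dots,z_{n_c}$ and the uncontrollable eigenvalues.

For $t\in(0,1)$, define

$$\delta_{n_c}:=t,\qquad \delta_{j-1}:=\delta_j^{\,2n+2},\qquad K_0:=\mathcal K(1-\delta_1,\dots,1-\delta_{n_c}).$$

These gains form a bounded subset of $\mathcal S$. By (14), $K_1,\dots,K_{n_c}$ are also bounded uniformly in $t$. We claim that, as $t\to0$,

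$$A_{K_i}\text{ has an eigenvalue }z_{ij}=1-\delta_j+o(\delta_j)\qquad\text{for }0\le i<j\le n_c .$$

This holds for $i=0$. Assume it for some $i$, and let $\xi_j$ be a unit eigenvector for $z_{ij}$. Then

$$\xi_j^{\mathsf H}P_{K_i}\xi_j=\frac{\xi_j^{\mathsf H}Q_{K_i}\xi_j}{1-|z_{ij}|^2}=\Theta(1/\delta_j). \tag{15}$$

Taking $j=i+1$ and using (7) gives $\alpha_i=\mathcal O(\delta_{i+1})$. For $j\ge i+2$, inequality (12) now yields

$$\|(A_{K_{i+1}}-z_{ij}I)\xi_j\|^2\le\alpha_i^2\|E_{K_i}\xi_j\|^2\le\alpha_i\,\xi_j^{\mathsf H}P_{K_i}\xi_j=\mathcal O(\delta_{i+1}/\delta_j)=\mathcal O(\delta_j^{\,2n+1}).$$

This bounds the smallest singular value of $A_{K_{i+1}}-z_{ij}I$. The others are bounded, so the determinant is $\mathcal O(\delta_j^{\,n+1/2})$. Hence some eigenvalue of $A_{K_{i+1}}$ lies within $\mathcal O(\delta_j^{\,1+1/(2n)})$ of $z_{ij}$, which completes the induction.

Taking $i=n_c-1$ and $j=n_c$ in (15) gives $C(K_{n_c-1})=\Omega(1/t)$. ∎

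### E. Proof of Theorem 3

**Upper bound.** We again allow any sequence of admissible steps. Write $g_i:=C(K_i)-C^*$. By Theorem 1 and (14),

$$d(K_n)\le\bar d,\qquad C(K_n)+\bar r\le(2\Gamma)^nL\le(6\bar d/\theta)^{5n}L .$$

Suppose $g_i\ge L$ for $i=n,\dots,n+m-1$. For these indices $C(K_i)+\bar r=g_i+L\le2g_i$, so $\alpha_ig_i\ge\theta/2$. Summing the logarithmic form of (14) and using $C+\bar r\ge L$, we obtain

$$0\le d(K_{n+m})\le\bar d-\frac{m\theta}4+30\,n\kappa\log\frac{6\bar d}\theta .$$

Thus $\theta m\le4d(K_0)+16n\kappa+120\,n\kappa\log(6\bar d/\theta)$.

Once $g_i<L$, we have $\alpha_i\ge\theta/(2L)$, and (13) gives $g_{i+1}\le\big(1-\frac{\theta r}{4\kappa L}\big)g_i$. At most $1+\frac{4\kappa L}{\theta r}\log_+(L/\epsilon)$ further iterations reach accuracy $\epsilon$. Adding the three phases and using

$$n+1+16n\kappa\le18n\kappa\le6n\kappa\log(6\bar d/\theta)$$

proves (6).

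**Lower bound.** Fix $K\in\mathcal S$ and, for any gain $J$, put

$$Z_J:=\begin{bmatrix}R^{1/2}J\\P_K^{1/2}A_J\end{bmatrix}.$$

Then $\Delta^\top E=(Z_K-Z_{K^*})^\top Z_K$, and

$$\|Z_K\|_*^2\le\operatorname{Tr}(P\Sigma_{K^*})\le\kappa C,\qquad \|Z_{K^*}\|_*^2\le C^*+\operatorname{Tr}\big(P(\Sigma_{K^*}-I)\big)\le\kappa C .$$

Hence $\langle\Delta,E\rangle_*\le2\kappa C$. For an exact step with any $\alpha\ge0$, it follows that

$$d'\ge d-2\alpha\langle\Delta,E\rangle_*\ge d-4\kappa\,\alpha C. \tag{16}$$

Under (7), each step therefore decreases $d$ by at most $4\kappa$. By (9), $g\le\epsilon$ requires $d\le\kappa\epsilon/r$, and the lower bound follows. ∎

### F. Proof of Theorem 4

With $\mathcal K$ from Appendix D, let $J(t):=\mathcal K(1-t,0,\dots,0)$ for $t\in[0,1]$. For $t>0$ this gain is stabilizing, and $C(J(t))\to\infty$ as $t\to0$.

The matrix $\bar A:=A_{J(0)}$ has a simple eigenvalue $1$, and its other eigenvalues lie in the open unit disk. Let $w$ be a unit left eigenvector for $1$. Then $\bar A^k\to\xi w^\top$ for some $\xi$, and $B^\top w\ne0$ by stabilizability.

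Every limit point $\Pi$ of $P_{J(t)}/C(J(t))$ as $t\to0$ has trace one and satisfies $\Pi=\bar A^\top\Pi\bar A$. Iterating this equation gives $\Pi=ww^\top$. Consequently,

$$\frac{\operatorname{Tr}(BE_{J(t)})}{C(J(t))}\longrightarrow\|B^\top w\|^2=:2b>0 .$$

Choose $t_0>0$ such that this ratio is at least $b$ on $(0,t_0]$, and put $c_0:=C(J(t_0))$.

A Schur stable matrix has trace in $(-n,n)$, and an NPG step lowers the closed-loop trace by $\alpha\operatorname{Tr}(BE)$. A safe rule must therefore satisfy $\alpha C\le2n/b$ at $J(t)$ for $0<t\le t_0$. The cost takes every value in $[c_0,\infty)$ along this path, and $\alpha$ depends only on the cost. Thus $\alpha C\le2n/b$ at every gain with $C\ge c_0$.

As long as $d(K_i)>\kappa(c_0+\epsilon)/r$, inequality (9) gives $g_i>c_0+\epsilon$. The target accuracy has then not been reached, and (16) shows that the next step decreases $d$ by at most $8n\kappa/b$. Hence

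$$N_\epsilon(K_0)\ge\frac{b}{8n\kappa}\Big(d(K_0)-\frac{\kappa(c_0+\epsilon)}r\Big).\qquad∎$$

### G. Proof of Theorem 5

For $K=[k_1\ \ k_2]$, let

$$m_1:=1-\tfrac{k_1}2-k_2,\qquad m_2:=1-\tfrac{k_1}2+k_2,\qquad m_3:=1+\tfrac{k_1}2 ,$$

so that $m_1+m_2+2m_3=4$. The characteristic polynomial of $A_K$ is $z^2-k_2z-k_1/2$, so $\mathcal S$ is the triangle $m_1,m_2,m_3>0$.

The second state coordinate obeys

$$y_{t+1}=k_2y_t+\tfrac{k_1}2y_{t-1}+(k_1w_{1,t-1}+w_{2,t}).$$

This is a second-order autoregression with innovation variance $1+k_1^2$. Its stationary variance is $v=\frac{1+k_1^2}{2m_3}\big(\frac1{m_1}+\frac1{m_2}\big)$. The first state coordinate and the input have variances $v/4+1$ and $v-1$. Therefore

$$C(K)=\frac94v=\varphi(K)\Big(\frac1{m_1}+\frac1{m_2}\Big),\qquad \varphi(K):=\frac{9(1+k_1^2)}{8m_3}.$$

All implied constants below are independent of $h$.

**One corner forces small steps.** Take $m_1=t$ and $m_2=2t$, and let $t\to0$. The function $\varphi$ is smooth near the limit point and tends to $45/16$, so $C=\Theta(1/t)$. Since $\langle\nabla m_1,\nabla m_2\rangle=-3/4$ and $\|\nabla m_2\|^2=5/4$,

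$$\langle\nabla m_2,\nabla C\rangle=\Big(\frac34-\frac5{16}\Big)\frac{\varphi}{t^2}+\mathcal O(1/t).$$

After one PGD step, $m_2$ equals $2t-h(C)\langle\nabla m_2,\nabla C\rangle$. Safety thus requires $h(C)=\mathcal O(t^3)$. The cost takes all sufficiently large values along this path, so $h(c)=\mathcal O(c^{-3})$ as $c\to\infty$.

**At another corner these steps are slow.** Let $K_0$ satisfy $m_1=m_3=t$, and consider the region $m_1,m_3\in[t/2,2t]$. There $m_2\to4$, $C=\Theta(t^{-2})$ and $\|\nabla C\|=\mathcal O(t^{-3})$. Each step taken in this region therefore has length $\mathcal O(t^6\cdot t^{-3})=\mathcal O(t^3)$.

Leaving the region requires a displacement of order $t$, and hence $\Omega(t^{-2})=\Omega(C(K_0))$ steps. For small $t$, every gain in the region has $C-C^*>1$. ∎

### H. Proof of Theorem 6

By a union bound, with probability at least $1-\delta\bar N$ the assumed event holds at every index $i<\lfloor\bar N\rfloor$ for which $\hat K_0,\dots,\hat K_i\in\mathcal S$. We work on this event.

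Let $e_i:=\hat G_i/2-E_{\hat K_i}$. If $g_i>\epsilon$, then $g_i/C(\hat K_i)\ge\epsilon/(C^*+\epsilon)$, and so

$$\|e_iQ^{-1/2}\|^2\le\frac{\nu_\epsilon^2}{4\lambda_{\min}(Q)}\le\frac{\lambda_{\min}(R)\,g_i}{2\kappa\,C(\hat K_i)} .$$

The change of coordinates in Appendix B divides both $e_iQ^{-1}e_i^\top$ and $R$ by $\beta$, so this is condition (10).

Let $T$ be the first index at which accuracy $\epsilon$ is reached. By induction using Lemma 2, all steps before $\min\{T,\lfloor\bar N\rfloor\}$ are admissible and produce stabilizing gains. Continue the sequence from that index with exact steps. Appendix C and the upper bound in Appendix E apply to the resulting admissible sequence. It agrees with the original sequence up to $\min\{T,\lfloor\bar N\rfloor\}$, so $T\le\bar N$ and the bounds of Theorem 1 hold up to $T$. ∎
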